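# The Price of Switching in the Search for a Drifting Wiener Process

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that one of $n\ge3$ Wiener processes has a known drift, that each is equally likely to be that one, and that they can be observed only one at a time. The drifting process is to be found with probability at least $1-\varepsilon$. For fixed $n$ and $\varepsilon$ we show that a budget of $m$ switches in expectation raises the least expected search time by $(C+o(1))/m^2$ as $m\to\infty$, with $C$ explicit. If the budget must be respected on every path, the increase is $(27C+o(1))/m^2$. Cyclic strategies attain both values. The perturbed strategy of Posner and Rumsey pays asymptotically $2n/(n-1)$ times the least possible price.

**Introduction.** Klimko and Yackel [5] studied the search problem of Posner and Rumsey [7] and Zigangirov [11] over classes of strategies which cannot switch arbitrarily often. We ask how much time is necessarily lost by such a restriction, and how a limited supply of switches should be spent.

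There are $n$ Wiener processes, called targets, each with variance $\sigma^2t$. One of them, the correct target, has known drift $\mu t$, and the others have none. We observe one target at a time and must select the correct one with probability at least $1-\varepsilon$. A change of target is a switch, and a target of largest posterior probability is a leader. Throughout, the prior is uniform, $n\ge3$, $0<\varepsilon<1-1/n$, and time is measured in units of $\sigma^2/\mu^2$.

It was proposed in [7] and [11] that one should always search a leader. Ernst, Rogers and Zhou [4] found an error in the optimality proof of [5], and found nonuniform priors for which this rule is not optimal. For the uniform prior, Simchi, Kochman and Sabag [8] recently proved that its expected time

$$T^*=2(n-2)\Big(1-\frac{n\varepsilon}{n-1}\Big)+2(1-2\varepsilon)\log\frac{(n-1)(1-\varepsilon)}{\varepsilon}$$

is the least possible. The fixed horizon problem is treated in [3]. Following the leader exactly requires infinitely many switches, so [8] introduces the rule $\delta$-FTL, which moves to a leader whenever the posterior of the current target falls to $1/n-\delta$. Its expected time is shown there to tend to $T^*$ as $\delta\to0$. Switching costs are studied in [6] and [9], to first order as the error probability tends to zero. We know of no earlier lower bound on the excess over $T^*$ in terms of the number of switches.

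Our main result identifies this excess. Put

$$C=\frac{(n-2)\,n^2\,(n-1-n\varepsilon)^2}{12(n-1)^2}.$$

For fixed $n$ and $\varepsilon$, the least expected time is $T^*+(C+o(1))/m^2$ with $m$ switches on average, and $T^*+(27C+o(1))/m^2$ with never more than $m$. The lower bounds cover all strategies and all stopping rules. The first value is attained by $\delta$-FTL, and every strategy attaining it must make almost all its switches at essentially the same two posterior levels. The perturbed strategy of [7], which is a case of the rule recommended in [5], misses the constant by the factor $2n/(n-1)$.

The reason is as follows. Posterior probabilities are martingales, so the switches must together raise the posterior of the current target by about $1-\varepsilon-1/n$ in expectation. We show that the cost of a small switch is in effect cubic in its size. Analogous laws are known for the $r$-round information cost of the AND function, which converges at rate $r^{-2}$ [1], and for hysteresis under small fixed costs [2].

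**2. Preliminaries.** We take $\mu=\sigma=1$. Constants, including those in $O(\cdot)$, may depend on $n$ and $\varepsilon$. Let $\theta$ be the correct target. A procedure consists of a right continuous step process $I(t)$, the target being searched, together with a stopping time $T$ and a selection. These may depend on the observations $dY=1\{I=\theta\}dt+dW$ and on an independent randomization. Let $N$ be the number of switches up to $T$. The procedure is *admissible* if $ET$ and $EN$ are finite and the selection is correct with probability at least $1-\varepsilon$.

The likelihood ratios are $Z_i(t)=\exp\int_0^t1\{I=i\}(dY-ds/2)$. The posteriors $p_i=Z_i/\sum_lZ_l$ satisfy

$$dp_i=v_i\,dB,\qquad v_i=p_i\,(1\{i=I\}-p_I),\tag{2.1}$$

where $B$ is the innovation Wiener process. While $j$ is searched, the ratios of the other posteriors do not change. We write

$$q=1-1/n,\qquad \ell=q-\varepsilon,\qquad y_i=p_i-1/n,$$

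and $p_{(1)}\ge\dots\ge p_{(n)}$ for the ordered posteriors. For a positive vector $z$, let $|z|$ be the sum of its entries, $z_{-j}$ the vector with entry $j$ removed, and $z\wedge u$ the vector with entries $\min(z_i,u)$.

Functions on the open simplex are extended to $(0,\infty)^n$ so as to be homogeneous of degree one. By (2.1), the drift of $F(p(t))$ while $j$ is searched is then

$$\mathcal L_jF=\tfrac12p_j^2\,\partial_j^2F.$$

This requires only that $F$ be $C^2$ in its $j$th variable.

**Definition 2.1.** With the function $R(x)=(2x-1)\log\frac{x}{1-x}$ of [5], let

$$D(x)=2\,[R(x)-R(1/n)-R'(1/n)(x-1/n)],\qquad \kappa=\frac{(n-2)n^4}{3\ell(n-1)^2}.$$

Thus $D''(x)=2/(x(1-x))^2$, $T^*=D(1-\varepsilon)$ and $C=\kappa\ell^3/4$. For $w\in(0,\infty)^{n-1}$ and $c=w/|w|$, let

$$K(w)=-\frac1{n-1}\sum_l\log((n-1)c_l),\qquad L(w)=\sum_lc_l\log((n-1)c_l).$$

These are the two relative entropies between $c$ and the uniform distribution. If $\max w/\min w=1+\rho$ with $\rho$ small, Taylor's formula shows that each of them equals

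$$(1+O(\rho))\,\frac{\sum_{i<l}(w_i-w_l)^2}{2(n-1)^2(\max w)^2}.\tag{2.2}$$

In particular both are of exact order $\rho^2$, and $L-K=O(\rho^3)$.

**Lemma 2.1.** Let $\beta\ge0$, $\alpha=(2n+\beta)/q$ and

$$\Phi(p,j)=D(p_j)+\alpha(1-p_j)L(p_{-j})-\beta K(p_{-j}).$$

(i) While $j$ is searched, $\Phi(p(t),j)$ has drift $1$.

(ii) $\Phi(p,j)=\Phi_0(p)+g(p_j)$, where $\Phi_0$ is smooth and symmetric, $g(1/n)=g'(1/n)=0$, and for $x=1/n+y$

$$x^2(1-x)^2g''(x)=\Gamma(y):=-\alpha\frac{n-2}{n}\,y+\Big(\alpha+\frac\beta q\Big)y^2.\tag{2.3}$$

Hence $g''(1/n+y)=-6\kappa_\beta y+O(y^2)$, where $\kappa_\beta=\alpha(n-2)n^3/(6(n-1)^2)$.

(iii) If $\beta=\beta^*:=2n\varepsilon/\ell$, then $\kappa_\beta=\kappa$, and $\Phi(p,j)=T^*+\beta^*(L-K)(p_{-j})$ when $p_j=1-\varepsilon$.

*Proof.* While $j$ is searched, $K(p_{-j})$ and $L(p_{-j})$ are constant. So $\Phi$ is $D(p_j)$ plus an affine function of $p_j$, which gives (i). Expanding the logarithms gives the decomposition in (ii), with

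$$\Phi_0(p)=\sum_i\Big(\alpha p_i+\frac\beta{n-1}\Big)\log(np_i),$$

$$g(x)=D(x)-\Big(\alpha x+\frac\beta{n-1}\Big)\log(nx)-(\alpha(1-x)+\beta)\log\frac{1-x}q.$$

Therefore $g(1/n)=g'(1/n)=0$ and

$$x^2(1-x)^2g''(x)=2-\alpha x(1-x)+\beta\Big[x^2+\frac{(1-x)^2}{n-1}\Big].$$

Here $x(1-x)=q/n+(n-2)y/n-y^2$ and the bracket equals $1/n+y^2/q$. This gives (2.3). For $\beta=\beta^*$ we have $\alpha=2n/\ell$ and $\alpha\varepsilon=\beta^*$, which gives (iii). ∎

We shall also represent functions as integrals over levels, somewhat as Whittle [10] does for bandit processes:

$$G(z)=\sum_{i=1}^n\int_0^{z_i}f(u,\,z_{-i}\wedge u)\,du.\tag{2.4}$$

**Lemma 2.2.** (i) If $G$ is symmetric, $C^1$ and homogeneous of degree one, then (2.4) holds with $f=\partial_1G$.

(ii) Let $f(u,w)$ be smooth, symmetric in $w$ and homogeneous of degree zero. Then (2.4) defines a symmetric function, homogeneous of degree one and $C^2$ in each variable, with

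$$\partial_j^2G=f_u(z_j,z_{-j}\wedge z_j)+\sum_{i:\,z_i>z_j}\int_{z_j}^{z_i}f_{jj}(u,z_{-i}\wedge u)\,du.\tag{2.5}$$

The subscript $j$ denotes differentiation in the entry of $w$ which holds $z_j$.

*Proof.* For (i), integrate the derivative of $u\mapsto G(z\wedge u)$. For (ii), we first have

$$\partial_jG=f(z_j,z_{-j}\wedge z_j)+\sum_{i:\,z_i>z_j}\int_{z_j}^{z_i}f_j(u,z_{-i}\wedge u)\,du,$$

which is continuous. Differentiate again at a value of $z_j$ different from the other entries. Each $i$ with $z_i>z_j$ produces two extra terms, $f_i(z_j,z_{-j}\wedge z_j)$ and $-f_j(z_j,z_{-i}\wedge z_j)$. They cancel by the symmetry of $f$, leaving (2.5). The right side of (2.5) is continuous in $z_j$, so the formula holds everywhere. ∎

**3. Main Results.** The first two lemmas bound $ET-T^*$ below by an occupation time. The third bounds that occupation time in terms of the switches, and the fourth evaluates particular strategies. Put

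$$f_0(u,w)=D(x)+(1-x)D'(x),\qquad x=\frac u{u+|w|}.$$

This is the derivative of $(u+|w|)D(x)$ with respect to $u$.

**Lemma 3.1.** Let $0<\beta'<\beta^*$. For every sufficiently small $\zeta>0$ there is a smooth function $\Lambda$, with $\Lambda(t)=t$ near $0$, for which the following holds. If $F$ is defined by (2.4) with $f=f_0-\beta'\Lambda(K(w))$, then $\mathcal L_jF\le1$ for all $j$. Moreover, with $x=p_{(1)}$,

$$F(p)\ge T^*+D'(1-\varepsilon)(x-1+\varepsilon)+8\zeta^2\,1\{|x-1+\varepsilon|>\zeta\}.\tag{3.1}$$

*Proof.* Let $t_0>0$ be so small that $K(w)\le t_0$ implies $c_l^2\le1/(n-1)$ for all $l$. This is possible because $n\ge3$. We shall decrease $t_0$ further below. Since $\int_0dt/t$ diverges, we can choose $\Lambda$ with

$$\Lambda(t)=t\text{ near }0,\qquad 0\le\Lambda'\le1,\qquad \Lambda'=0\text{ on }[t_0,\infty),\qquad t|\Lambda''(t)|\le2/\beta'.$$

Then $0\le\Lambda(t)\le\min(t,t_0)$. Direct differentiation gives $\frac12u^2f_u=u+|w|$ and

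$$\tfrac12w_j^2f_{jj}=c_j^2-\frac{\beta'}2\Big[\Lambda'(K)\Big(\frac1{n-1}-c_j^2\Big)+\Lambda''(K)\Big(c_j-\frac1{n-1}\Big)^2\Big].$$

If $K\ge t_0$, this equals $c_j^2\le1$. If $K<t_0$, Pinsker's inequality $(c_j-\frac1{n-1})^2\le K/2$ shows that it is at most $\frac12+\beta'K|\Lambda''(K)|/4\le1$. By (2.5),

$$\mathcal L_jF\le\sum_i\min(p_i,p_j)+\sum_i(p_i-p_j)^+=1.$$

We turn to (3.1). Let $x(u)=u/|p\wedge u|\ge1/n$, and let $J(u)$ be the number of $p_i$ exceeding $u$. The derivative of $|p\wedge u|\,D(x(u))$ is $JD+(1-Jx(u))D'$. The contribution of $f_0$ to (2.4) has integrand $J(D+(1-x(u))D')$, which is larger by $(J-1)D'$. Hence $F(p)=D(x)+F_1-F_2$, where

$$F_1=\sum_{i\ge2}\int_0^{p_{(i)}}D'(x(u))\,du\ge0,\qquad F_2=\beta'\sum_i\int_0^{p_i}\Lambda(K(p_{-i}\wedge u))\,du\le\beta't_0.$$

Since $D''\ge32$, the function $D$ exceeds its tangent at $1-\varepsilon$ by at least $16(x-1+\varepsilon)^2$. So (3.1) holds for $|x-1+\varepsilon|>\zeta$, provided $\beta't_0\le8\zeta^2$.

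It remains to show that $F_1\ge F_2$ when $|x-1+\varepsilon|\le\zeta$. Write $p_{(2)}/p_{(n)}=1+\rho$ and $k=K(p_{(2)},\dots,p_{(n)})$. Suppose first that $\rho$ is small. For $p_{(n)}\le u\le p_{(2)}$,

$$x(u)-\frac1n=\frac{\sum_l(u-p_l)^+}{n\,|p\wedge u|},\qquad |p\wedge u|=np_{(2)}(1+O(\rho)).$$

Using $D''(1/n)=2n^2/q^2$ and (2.2), we obtain

$$F_1=(1+O(\rho))\frac{\sum_{2\le i<l}(p_{(i)}-p_{(l)})^2}{q^2p_{(2)}}=2n^2p_{(2)}k\,(1+O(\rho)).$$

In $F_2$, the range $u\le p_{(2)}$ contributes $O(\rho^3)p_{(2)}$, and the range $u>p_{(2)}$ contributes at most $\beta'(p_{(1)}-p_{(2)})k$. Therefore

$$F_2\le\beta'p_{(2)}k\Big[\frac{nx-1}{1-x}+O(\rho)\Big].$$

At $x=1-\varepsilon$ the fraction is $n\ell/\varepsilon$, and $\beta'n\ell/\varepsilon<2n^2$. Thus there is $\rho_0>0$ such that $F_1\ge F_2$ for $\rho\le\rho_0$ and all small $\zeta$. These choices do not depend on $t_0$.

Finally let $\rho>\rho_0$, and take $\zeta<\varepsilon/2$, so that $p_{(2)}\ge\varepsilon/(2n)$. For $u$ between $p_{(2)}(1+\rho_0/2)/(1+\rho_0)$ and $p_{(2)}$, the quantity $x(u)-1/n$ is bounded away from zero. So $F_1$ exceeds a positive constant, and we take $\beta't_0$ smaller than that constant. ∎

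For $\eta,r>0$ define

$$\tau_0=\inf\{t:p_{(2)}\ge(1+\eta)p_{(n)}\},\qquad\tau=\min(T,\tau_0),$$

$$S(p,j)=\sum_{l\ne j}y_l\,v_l^2\,1\{0<y_l\le r\}+|y_j|\,v_j^2\,1\{-r\le y_j<0\},$$

where the $v_i$ are those of (2.1) with $I=j$. Let $\mathcal B$ be the event that $\tau_0\le T$ or $|p_{(1)}(T)-1+\varepsilon|>\zeta$.

**Lemma 3.2.** Let $0<\kappa'<\kappa$ and let $\zeta>0$ be sufficiently small. There are $\eta,r,c_0>0$, with $nr+\eta\le\zeta$, such that every admissible procedure satisfies

$$ET-T^*\ge3\kappa'\,E\int_0^\tau S(p,I)\,dt+c_0\Pr(\mathcal B).\tag{3.2}$$

*Proof.* Choose $0<\beta<\beta'<\beta^*$ with $\kappa_\beta>\kappa'$. Take $\Phi$ and $g$ from Lemma 2.1, and $F$ from Lemma 3.1. Write $g_+(x)=g(x)1\{x>1/n\}$ and $g_-=g-g_+$. Both are $C^2$, because $g$ vanishes to third order at $1/n$. Put

$$U(p)=\Phi_0(p)+\sum_ig_+(p_i).$$

This function is symmetric and vanishes at the uniform vector. For every $j$,

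$$U(p)=\Phi(p,j)+\sum_{l\ne j}g_+(p_l)-g_-(p_j).\tag{3.3}$$

Hence $\mathcal L_jU=1-\Psi$, where

$$2\Psi=-\sum_{l\ne j}g_+''(p_l)v_l^2+g_-''(p_j)v_j^2.$$

We study $U$ on the set $\mathcal T=\{p_{(2)}\le(1+\eta)p_{(n)}\}$.

We first show that $\Psi\ge3\kappa'S$ on $\mathcal T$ if $\eta$ and $r$ are small. Let $y^*$ be the positive root of $\Gamma$. Then $\Gamma>0$ on $y<0$ and $\Gamma<0$ on $(0,y^*)$. Put $y=p_{(1)}-1/n$.

If $y\le y^*$, all terms of $\Psi$ are nonnegative. The claim follows term by term, since $|g''(p_i)|\ge6\kappa'|y_i|$ for $|y_i|\le r$.

If $y>y^*$, all targets other than the leader have $y_l<-r$, so $S=0$. When $j$ is the leader, $\Psi=0$. Otherwise $c_j=p_j/(1-p_{(1)})$ equals $1/(n-1)+O(\eta)$ and $y_j=-y/(n-1)+O(\eta)$. By (2.3),

$$2\Psi=\Gamma(y_j)-c_j^2\,\Gamma(y)=\frac{\alpha(n-2)}{(n-1)^2}\,y+O(\eta)>0.$$

Next we compare $U$ with $F$. Suppose that $u\ge\max w$ and $\max w\le(1+\eta)\min w$, and let $p$ be the normalization of $(u,w)$. By (3.3) with $j=1$,

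$$\partial_1U(u,w)=f_0(u,w)-\beta K(w)+\sum_{l\ne1}\big[g_+(p_l)-p_l\,g_+'(p_l)\big].$$

For small $\eta$ each bracket is nonnegative, because $p_l\le(1+\eta)/n$ and $g_+$ is concave up to that point, with $g_+(0)=0$. Also $\Lambda(K(w))=K(w)$ for small $\eta$. If $p\in\mathcal T$, all the arguments occurring in (2.4) are of this kind. Lemma 2.2(i) therefore gives

$$U(p)-F(p)\ge(\beta'-\beta)\sum_i\int_0^{p_i}K(p_{-i}\wedge u)\,du\ge0,\qquad p\in\mathcal T.$$

When $p_{(2)}=(1+\eta)p_{(n)}$, the right side exceeds a constant $c_1>0$. To see this, keep only the term of a leader and the range $u\ge(1+\eta/2)p_{(n)}$.

By (3.1), $F$ is bounded below, and hence so is $U$ on $\mathcal T$. Itô's formula, localization and Fatou's lemma give

$$E\tau\ge EU(p(\tau))+E\int_0^\tau\Psi\,dt.$$

Up to time $T$, the process $F(p(t))-t$ is a local supermartingale bounded below by an integrable variable. Thus

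$$ET-E\tau\ge EF(p(T))-EF(p(\tau)).$$

Adding these inequalities,

$$ET\ge EF(p(T))+3\kappa'E\int_0^\tau S\,dt+c_1\Pr(\tau_0\le T).$$

Admissibility implies $Ep_{(1)}(T)\ge1-\varepsilon$, and $D'(1-\varepsilon)>0$. So (3.1) yields (3.2) with $c_0=\min(c_1,8\zeta^2)$. ∎

We now bring in the switches. Put

$$H_a(y)=y\,(3a^2-y^2)^+.$$

This function has maximum $2a^3$, attained only at $y=a$, and minimum $-2a^3$, attained only at $y=-a$.

Fix a sequence $0<a_0\le a_1\le\cdots$. If $T<\tau_0$ and $I(T)$ is not a leader, append a final switch to a leader at time $T$. Consider a switch from $i$ to $j$, made no later than $\tau$, and suppose that $k$ earlier switches were central. Call it *central* if $\min(|y_i|,|y_j|)<\sqrt3\,a_k$, and in that case put

$$G_k=H_{a_k}(y_j)-H_{a_k}(y_i)\le4a_k^3.$$

Let $\nu\le N+1$ be the number of central switches.

**Lemma 3.3.** With $\kappa'$ and $\zeta$ as in Lemma 3.2, there is $\bar a>0$ such that, if all $a_k\le\bar a$, every admissible procedure satisfies

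$$ET-T^*\ge\kappa'\,E\Big[3(\ell-2\zeta)\,a_\nu^2-\sum_{k<\nu}G_k\Big].\tag{3.4}$$

*Proof.* Choose $\bar a$ with $\sqrt3\,\bar a\le r$ and $6\kappa'\bar a^2\le c_0$. Let $\omega_a(y)=\min(y^3,3a^2y)$ for $y\ge0$, and $\omega_a(y)=0$ for $y<0$. Consider

$$X=\sum_{l\ne I}\omega_a(y_l)+\omega_a(-y_I)+3a^2y_I,$$

where $a=a_k$ after $k$ central switches. Initially $X=0$.

As a measure, $\omega_a''\le6y\,1\{0<y\le r\}\,dy$, since the only corner of $\omega_a$ is concave. By the Itô–Tanaka formula, between switches $dX$ is at most $3S\,dt$ plus a martingale differential with bounded integrand. Since $E\tau<\infty$, that martingale has mean zero at $\tau$.

At a switch from $i$ to $j$, with $a$ held fixed, $X$ jumps by $H_a(y_j)-H_a(y_i)$. This follows from the identity $H_a(y)=3a^2y-\omega_a(y)+\omega_a(-y)$. The jump is zero unless the switch is central.

At a central switch we also raise $a$ from $a_k$ to $a_{k+1}$. This increases $X$ by at most $3(a_{k+1}^2-a_k^2)\sum_ly_l^+$. At that moment $p\in\mathcal T$ and some $|y_i|\le r$. If this $i$ is a leader, then $\sum_ly_l^+\le nr$. If not, then $p_{(n)}\ge(1/n-r)/(1+\eta)$, so $\sum_ly_l^+=\sum_ly_l^-\le nr+\eta$. In either case the sum is at most $\zeta$. Consequently

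$$EX(\tau)\le3E\int_0^\tau S\,dt+E\sum_{k<\nu}G_k+3\zeta\,Ea_\nu^2.$$

On the other hand $X(\tau)\ge3a_\nu^2\,y_I(\tau)$. We have $y_I(\tau)\ge\ell-\zeta$ outside $\mathcal B$, and $y_I(\tau)\ge-1$ always. Hence

$$EX(\tau)\ge3(\ell-\zeta)Ea_\nu^2-6\bar a^2\Pr(\mathcal B).$$

Combining these two inequalities with (3.2) gives (3.4). ∎

For the upper bounds we use *staged rules*. In stage $j$ a prescribed target, different from the previous one, is searched. Its value of $y$ starts at $s_j$, and the stage lasts until $y$ falls to $-e_j$ or rises to $\ell$. In the second case the stage succeeds and the target is selected, with posterior $1-\varepsilon$.

The posterior vectors at the ends of failed stages are nonrandom. By [5, Theorems 2.1 and 2.2], each stage has finite expected duration and succeeds with probability $(s_j+e_j)/(\ell+e_j)$. Let $\pi_j$ be the probability that the first $j$ stages fail. Let $h_j$ bound $\max_i|y_i|$ at the beginning of stage $j$ and at its end in case of failure. We assume that all $h_j$ are below a small constant.

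**Lemma 3.4.** The time $T_J$ spent in the first $J$ stages satisfies

$$ET_J=T^*+\sum_{j<J}\pi_j\big[\kappa(e_j^3+s_{j+1}^3)+O(h_j^4)\big]+\sum_{j\le J}(\pi_{j-1}-\pi_j)\,O(h_j^3)+O(\pi_J).\tag{3.5}$$

If $h_j=O(\delta)$ and $s_j+e_j\ge\delta$ for all $j$, then $EN=\sum_{j\ge1}\pi_j=O(1/\delta)$ and

$$\ell=\sum_{j\ge1}\pi_j(e_j+s_{j+1}),\qquad ET=T^*+\kappa\sum_{j\ge1}\pi_j(e_j^3+s_{j+1}^3)+O(\delta^3).\tag{3.6}$$

*Proof.* Take $\beta=\beta^*$ in Lemma 2.1. The posterior stays in a compact subset of the open simplex. The bounded process $\Phi(p,I)$ starts at $0$ and has drift $1$. At the $j$th switch it jumps by

$$g(1/n+s_{j+1})-g(1/n-e_j)=-\kappa(e_j^3+s_{j+1}^3)+O(h_j^4).$$

If stage $j$ succeeds, the process ends at $T^*+O(h_j^3)$, by Lemma 2.1(iii) and (2.2). Optional stopping gives (3.5).

Under the further assumptions, each stage succeeds with probability at least a constant times $\delta$, so we may let $J\to\infty$. The first identity in (3.6) follows in the same way from the process $y_I$. It has no drift, jumps by $e_j+s_{j+1}$, and ends at $\ell$. ∎

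A *cyclic rule* is given by levels $1>z_1>z_2>\cdots$, with $z_j=1$ for $j\le0$. Stage $j$ searches target $j$ modulo $n$, and fails when its likelihood ratio falls to $z_j$. The likelihood ratios are then $z_{j-n+1},\dots,z_j$, so the next target is a leader. If they are proportional to $e^{ih}+O(h^2)$, $0\le i<n$, then

$$e_j=qh/2+O(h^2),\qquad s_{j+1}=qh/2+O(h^2).\tag{3.7}$$

We can now prove the main results.

**Theorem 3.1.** Let $V(m)$ be the infimum of $ET$ over admissible procedures with $EN\le m$. Then, as $m\to\infty$,

$$V(m)=T^*+\frac{C+o(1)}{m^2}.$$

This value is attained by $\delta$-FTL with a suitable $\delta=\ell/(2m)+O(m^{-2})$.

Moreover, take any admissible procedures with $EN\le m$ and $ET=T^*+(C+o(1))/m^2$. Put $a=\ell/(2m)$ and fix $\xi>0$. Let $N_\xi$ count the switches, from a target $i$ to a target $j$, at which $|y_i+a|>\xi a$ or $|y_j-a|>\xi a$. Then $EN_\xi=o(m)$.

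*Proof.* Apply Lemma 3.3 with $a_k=a$ for all $k$. There is $c_\xi\in(0,4]$, depending only on $\xi$, such that each switch counted by $N_\xi$ contributes at most $(4-c_\xi)a^3$ to $\sum G_k$. Every other switch contributes at most $4a^3$. For large $m$, therefore,

$$ET-T^*\ge\kappa'\big[3(\ell-2\zeta)a^2-4(m+1)a^3+c_\xi a^3EN_\xi\big].$$

Multiplying by $m^2$,

$$m^2(ET-T^*)\ge\kappa'\Big[\frac{\ell^3}4-\frac{3\zeta\ell^2}2-\frac{\ell^3}{2m}+\frac{c_\xi\ell^3}{8}\,\frac{EN_\xi}m\Big].$$

Let $m\to\infty$, then $\zeta\to0$ and $\kappa'\to\kappa$. This proves the lower bound and the assertion about $N_\xi$.

For the upper bound, put $b=(1/n-\delta)/(q+\delta)<1/(n-1)$ and define levels by

$$z_j=b\,(z_{j-1}+\dots+z_{j-n+1}),\qquad j\ge1.$$

They decrease, because $z_1<1$ and $z_{j+1}-z_j=b(z_j-z_{j-n+1})$. The resulting cyclic rule has $e_j=\delta$ and always moves to a leader, so it is $\delta$-FTL.

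Define $h=O(\delta)$ by $b\sum_{i=1}^{n-1}e^{ih}=1$. Each number $z_je^{jh}$, $j\ge1$, is a convex combination of its $n-1$ predecessors, with weights at least $b$. The oscillation of $n-1$ consecutive terms is initially $O(\delta)$. It shrinks by a factor of at most $1-b^{n-1}$ every $n-1$ steps. Hence, for some $\lambda<1$ independent of small $\delta$, the likelihood ratios after stage $j$ are proportional to $e^{ih}(1+O(\delta\lambda^j))$, $0\le i<n$.

For the exactly geometric vector the smallest posterior is $1/n-\delta$. So (3.7) gives

$$s_{j+1}=\delta+O(\delta^2)+O(\delta\lambda^j).$$

By (3.6),

$$EN=\frac\ell{2\delta}+O(1),\qquad ET=T^*+\kappa\ell\delta^2+O(\delta^3).$$

Take $\delta=\ell/(2m)+M/m^2$ with $M$ a large constant. Then $EN\le m$ and $ET=T^*+C/m^2+O(m^{-3})$. ∎

**Theorem 3.2.** Let $\overline V(m)$ be the infimum of $ET$ over admissible procedures with $N\le m$ almost surely. Then, as $m\to\infty$,

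$$\overline V(m)=T^*+\frac{27C+o(1)}{m^2}.$$

*Proof.* Put $A=3(\ell-2\zeta)/2$ and $M=m+M_0$, where the constant $M_0>1$ satisfies $A/(M_0-1)\le\bar a$. In Lemma 3.3 take $a_k=A/(M-k)$ for $k\le m+1$, and keep the sequence constant thereafter. Since $\nu\le m+1$,

$$\sum_{k<\nu}G_k\le4A^3\int_0^\nu\frac{dt}{(M-t)^3}=2Aa_\nu^2-\frac{2A^3}{M^2}.$$

The terms in $a_\nu^2$ cancel in (3.4), and we obtain

$$ET-T^*\ge\frac{27\,\kappa'(\ell-2\zeta)^3}{4M^2}.$$

Letting $m\to\infty$, then $\zeta\to0$ and $\kappa'\to\kappa$, gives the lower bound.

For the upper bound, use the cyclic rule with levels

$$z_j=(1-j/m)^{3\ell/q},\qquad 1\le j\le J=m-M_1,$$

where $M_1\ge n$ is a large constant. Write $t=m-j$, so that $h_j=O(1/t)$. By (3.7), for $j\ge n$ both $e_j$ and $s_{j+1}$ equal $3\ell/(2t)+O(t^{-2})$. Stage $j$ succeeds with probability $3/t+O(t^{-2})$ for $j>n$, and with probability $O(1/m)$ for $j\le n$. It follows that $\pi_j=(t/m)^3(1+O(1/t))$. Substituting in (3.5),

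$$ET_J=T^*+\frac{27\kappa\ell^3}{4m^2}+O\Big(\frac{\log m}{m^3}\Big).$$

All $J$ stages fail with probability $O(m^{-3})$. In that case set one target aside and visit each of the others once. Search it until its posterior is at least $1-\varepsilon$, or until its likelihood ratio is at most $\varepsilon/n$ times that of the target set aside. If none is selected, the target set aside has posterior at least $1/(1+\varepsilon)>1-\varepsilon$, and we select it.

These visits take bounded expected time, since they keep the posterior in a fixed compact subset of the open simplex. The total number of switches is at most $J+n-2\le m$. ∎

The last theorem concerns the strategies of [5] and [7]. The *perturbed strategy* with decrement $\gamma$ searches a leader until its posterior has fallen by $\gamma$, and then chooses a leader again. It stops when the posterior of the current target reaches $1-\varepsilon$.

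The class $\mathcal D_{\gamma\gamma}$ of [5] permits a switch only after the posterior of the current target has moved by at least $\gamma$. Theorem 3.2 of [5] recommends choosing a leader after each move of size $\gamma$. If ties are resolved in favour of the current target, this is the perturbed strategy, since a leader remains one while its posterior is at or above its starting value.

**Theorem 3.3.** As $\gamma\to0$, the perturbed strategy has $EN=\ell/\gamma+O(1)$ and

$$ET-T^*=\frac{2n}{n-1}\cdot\frac C{(EN)^2}+O(\gamma^3).$$

The class $\mathcal D_{\gamma\gamma}$ contains a strategy with $EN=\ell/\gamma+O(1)$ and $ET-T^*=C/(EN)^2+O(\gamma^3)$. Thus for small $\gamma$ the perturbed strategy is not optimal in $\mathcal D_{\gamma\gamma}$, even for the uniform prior.

*Proof.* Group the stages of the perturbed strategy into rounds of $n$, and put $b_0=(n-2)/((n-1)q^2)$. We claim that $p_{(1)}-p_{(n)}\le nb_0\gamma^2$ at the start of every round.

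Suppose this holds at the start of some round, and normalize the likelihood ratios to have sum $1$ at that time. The targets are then visited once each, in decreasing order. Let $\Sigma_k$ be the sum of the likelihood ratios before the $k$th visit. That visit lowers the $k$th ratio by

$$d_k=\frac{\gamma\,\Sigma_k}{1-p_{(k)}/\Sigma_k+\gamma}.$$

Here $p_{(k)}=1/n+O(\gamma^2)$ is the value at the start of the round, and $\Sigma_k=1-(k-1)\gamma/q+O(\gamma^2)$. Expanding,

$$d_k-d_{k+1}=b_0\gamma^2+O(\gamma^3).$$

For $k<l$, the new difference of likelihood ratios is $(p_{(k)}-p_{(l)})-(d_k-d_l)$. Its absolute value is at most $(n-1)b_0\gamma^2+O(\gamma^3)$. Renormalizing multiplies it by $1+O(\gamma)$, so the claim follows by induction.

In the $k$th stage of each round we therefore have

$$s=\frac{(k-1)\gamma}{n-1}+O(\gamma^2),\qquad e=\frac{(n-k)\gamma}{n-1}+O(\gamma^2).$$

Over a round, $s+e$ averages $\gamma$ and $s^3+e^3$ averages $n\gamma^3/(2(n-1))+O(\gamma^4)$. The $\pi_j$ change within a round by a factor $1+O(\gamma)$. So (3.6) gives $EN=\ell/\gamma+O(1)$ and

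$$ET-T^*=\frac n{2(n-1)}\,\kappa\ell\gamma^2+O(\gamma^3).$$

This is the first assertion, since $C/(EN)^2=\kappa\ell\gamma^2/4+O(\gamma^3)$.

For the second, use the cyclic rule with $z_j=e^{-(j+n-1)h}$, $j\ge1$. Every failed stage lowers a log likelihood ratio by at least $nh$, and hence lowers the posterior by at least $qh+O(h^2)$. With $h=\gamma/q+M\gamma^2$ and $M$ a large constant, the rule belongs to $\mathcal D_{\gamma\gamma}$. By (3.7), $e_j$ and $s_{j+1}$ equal $\gamma/2+O(\gamma^2)$ for $j\ge n$. Now (3.6) gives $EN=\ell/\gamma+O(1)$ and $ET-T^*=\kappa\ell\gamma^2/4+O(\gamma^3)$. ∎

**4. Remarks and Extensions.** Theorem 3.1 also settles the problem in which each switch costs $s$ units of time, for small $s$. Since $V$ is nonincreasing, the theorem implies $V(m)>T^*$ for every $m$. Minimizing $V(m)+sm$ then gives

$$\inf E(T+sN)=T^*+\big(3(C/4)^{1/3}+o(1)\big)\,s^{2/3},\qquad s\to0.$$

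Theorems 3.1 and 3.2 give the same values in the minimax formulation of [11]. There the constraints are imposed for each position of the correct target, and the largest expected time is minimized. Indeed, such a procedure is admissible for the uniform prior. Conversely, relabelling the targets at random makes the performance of any procedure independent of that position.

Our error terms are not claimed to be uniform in $n$ or $\varepsilon$. The regime in which $m$ is a fixed multiple of $n$ is not covered, and neither are nonuniform priors.

**References**

1. Braverman, M., Garg, A., Pankratov, D. and Weinstein, O. [2013]. From information to exact communication. *Proc. 45th ACM Symposium on Theory of Computing*, 151–160.

2. Dixit, A. [1991]. Analytical approximations in models of hysteresis. *Rev. Econom. Stud.* 58, 141–151.

3. Doerks, H., Ekström, E. and Tolonen-Weckström, T. [2026]. The Brownian scanning problem over a fixed horizon. arXiv:2612.07553.

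4. Ernst, P. A., Rogers, L. C. G. and Zhou, Q. [2020]. When is it best to follow the leader? *Stochastic Process. Appl.* 130, 3394–3407.

5. Klimko, E. M. and Yackel, J. [1971]. Optimal search strategies for Wiener processes. Mimeograph Series No. 266, Department of Statistics, Purdue University.

6. Lambez, T. and Cohen, K. [2021]. Anomaly search with multiple plays under delay and switching costs. arXiv:2108.03082.

7. Posner, E. C. and Rumsey, H. [1966]. Continuous sequential decision in the presence of a finite number of hypotheses. *IEEE Trans. Information Theory* IT-12, 248–255.

8. Simchi, T. Y., Kochman, Y. and Sabag, O. [2027]. Yes, follow the leader! On optimal Gaussian scanning. arXiv:2612.45534.

9. Vaidhiyan, N. K. and Sundaresan, R. [2015]. Active search with a cost for switching actions. arXiv:1505.02358.

10. Whittle, P. [1980]. Multi-armed bandits and the Gittins index. *J. Roy. Statist. Soc. Ser. B* 42, 143–149.

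11. Zigangirov, K. Sh. [1966]. On a problem in optimal scanning. *Theory Probab. Appl.* 11, 294–298.
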